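# MINIMAXITY OF LINEAR ESTIMATES UNDER NONCONVEX MOMENT UNCERTAINTY: THE SHARP CONDITION NUMBER FOR A SCALAR PARAMETER IS THREE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mean-square estimation is studied in a linear model whose mean and covariance range over compact, possibly nonconvex sets. The set of means is symmetric, and the distribution is otherwise arbitrary. The second-moment matrices of the observations, augmented by a constant if the means are nonzero, are assumed to have condition numbers at most $\kappa$ in a common basis. For a scalar parameter, it is proved that no Borel estimator improves the linear minimax risk by more than the factor $\max\{1,\kappa/3\}$. A median estimator shows that this factor is sharp. Thus linear estimates remain exactly minimax up to $\kappa=3$, for any number of observations. For a two-dimensional parameter, exact minimaxity can fail at every $\kappa>1$.

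**Keywords:** minimax estimation, nonlinear estimators, nonconvex uncertainty, moment constraints, condition number, intersecting ellipsoids.

## 1. INTRODUCTION

This paper examines how far linear minimax estimates can be improved by nonlinear ones when only the first two moments of the disturbances are constrained. Pankov and Siemenikhin (2005) construct the best linear estimate for compact uncertainty sets by maximizing a dual functional over the *convex hull* of the feasible second-moment matrices. Earlier comparisons of linear and nonlinear estimates are mainly of two kinds:

a) If a least favorable Gaussian law is feasible, it forms a saddle point with a linear or affine estimate. Pankov and Siemenikhin (2005, Example 5.3) note this for centered models with a convex set of covariances. Related results are given in (Verdú and Poor, 1984; Semenikhin, 2004; Nguyen et al., 2023).

b) Under known Gaussian noise, affine estimates of a linear functional are minimax within the factor $1.25$ on convex parameter sets (Donoho, 1994). On nonconvex sets their loss can be unbounded (Cai and Low, 2004).

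If the set of covariances is nonconvex, for instance a finite list of scenarios, the dual solution need not belong to any feasible distribution. The saddle-point argument then breaks down, and a nonlinear estimator may try to recognize the scenario from the data.

The main result determines exactly how much can be gained in this way for a scalar parameter. In terms of the condition number $\kappa$ defined in Section 2, the largest ratio of the linear minimax risk to the nonlinear one is $\max\{1,\kappa/3\}$. In particular, convexity can be dropped in a centered model whose covariance is known to within $\pm50\%$ in the semidefinite order. The proof rests on a dimension-free theorem about pairwise intersecting ellipsoids. For vector parameters, upper and lower bounds differing by less than a factor of two are obtained. All proofs are given in the Appendix.

## 2. THE MODEL AND ITS CONDITION NUMBER

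Below, $\|\cdot\|$ is the Euclidean norm, $A^+$ is the pseudoinverse, and matrix inequalities refer to the semidefinite order. The model of Pankov and Siemenikhin (2005) is

$$x=\Phi_0\rho_0+\Phi\rho_1,\qquad y=\Psi_0\rho_0+\Psi\rho_1. \tag{1}$$

Here $y\in\mathbb R^n$ is observed, $x\in\mathbb R^m$ is estimated, and $\rho=\mathrm{col}[\rho_0,\rho_1]$ is square integrable. The only further restrictions on its law are

$$\mathsf E\{\rho_1\}=\mu\in\mathcal M,\qquad \mathsf{cov}\{\rho_1\}=R\in\mathcal R .$$

The sets $\mathcal M=-\mathcal M$ and $\mathcal R$ are compact, and neither has to be convex. The identifiability condition $\Phi_0=\Phi_0\Psi_0^+\Psi_0$ is assumed throughout.

For a Borel estimator $f$, put

$$\mathfrak D(f;\mu,R)=\sup\mathsf E\{\|f(y)-x\|^2\},$$

where the supremum is over all laws of $\rho$ with the given $\mu$ and $R$. Neither normality nor independence is imposed. The linear and nonlinear minimax risks are

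$$\hat J=\inf_{f\text{ linear}}\ \sup_{\mu,R}\mathfrak D(f;\mu,R),\qquad J^*=\inf_{f\text{ Borel}}\ \sup_{\mu,R}\mathfrak D(f;\mu,R).$$

*Definition 1.* Let $\kappa\ge1$. A family of positive-semidefinite matrices is *$\kappa$-conditioned* if there is $S\ge O$ such that each member $W$ satisfies

$$cS\le W\le\kappa cS\quad\text{for some } c=c(W)>0 .$$

*Definition 2.* Model (1) is *$\kappa$-conditioned* in either of the following cases:

a) $\mathcal M=\{0\}$ and the family $\{\Psi R\Psi^\top: R\in\mathcal R\}$ is $\kappa$-conditioned;

b) the family of matrices

$$\begin{pmatrix}1&\mu^\top\Psi^\top\\ \Psi\mu&\Psi(R+\mu\mu^\top)\Psi^\top\end{pmatrix},\qquad \mu\in\mathcal M,\ R\in\mathcal R, \tag{2}$$

is $\kappa$-conditioned.

If $\Psi R\Psi^\top>O$ on $\mathcal R$, compactness provides a finite $\kappa$. If $\mathcal M=\{0\}$ and $R_0\le R\le\kappa R_0$ on $\mathcal R$ for some $R_0\ge O$, the model is $\kappa$-conditioned for every $\Psi$.

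## 3. ESTIMATION OF A SCALAR PARAMETER

The lower bound for nonlinear estimators holds simultaneously at all feasible moments.

**Theorem 1.** Let $m=1$ and let model (1) be $\kappa$-conditioned. Put $\gamma=\max\{1,\kappa/3\}$.

1) For every Borel estimator $f$ there is an affine estimator $f_0(y)=Fy+b$, with $F\Psi_0=\Phi_0$, such that

$$\mathfrak D(f_0;\mu,R)\le\gamma\,\mathfrak D(f;\mu,R)\qquad\forall\,\mu\in\mathcal M,\ R\in\mathcal R. \tag{3}$$

In case a) of Definition 2 one can take $b=0$.

2) The minimax risks satisfy $J^*\le\hat J\le\gamma J^*$.

So, for $m=1$ and $\kappa\le3$, every linear minimax estimate is minimax among all Borel estimates, even when the least favorable matrix is infeasible. The next result shows that neither the threshold nor the factor can be improved.

**Theorem 2.** Let $\kappa\ge1$, and let $v_1,v_2,v_3\in\mathbb R^2$ be unit vectors with zero sum. Consider the centered model with $\rho_1=\mathrm{col}[x,y]$, no $\rho_0$, and the three covariances specified by

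$$\mathsf{cov}\{y\}=I+(\kappa-1)v_kv_k^\top,\qquad x=v_k^\top y,\qquad k=1,2,3. \tag{4}$$

This model is $\kappa$-conditioned in both senses of Definition 2, and

$$\hat J=\kappa,\qquad J^*=\min\{\kappa,3\}.$$

For $\kappa\ge3$, a minimax Borel estimator is

$$f^*(y)=-2\,\mathrm{median}\{v_1^\top y,\ v_2^\top y,\ v_3^\top y\}. \tag{5}$$

With the singular covariances $v_kv_k^\top$ in (4), the same computation gives $\hat J=1$ and $J^*=0$. Hence no finite factor exists without a conditioning assumption.

Theorem 1 is derived from the following geometric statement, in which degenerate ellipsoids are allowed.

**Theorem 3.** Let

$$\mathcal E_k=\{a_k+H_k^{1/2}w:\ \|w\|\le1\},\qquad H_k\ge O,$$

be any family of pairwise intersecting ellipsoids in $\mathbb R^d$. Then there is a point $v$ such that

$$(v-a_k)^\top W(v-a_k)\le\mathrm{tr}[H_kW] \tag{6}$$

for all $k$ and all $W$ with $I\le W\le3I$.

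In the plane, (6) says that $v$ lies in $\mathcal E_k$ or sees it at an angle of at least $120^\circ$. For the sides of an acute triangle, $v$ is the Fermat–Torricelli point. For a segment and $W=I$, inequality (6) describes the ball having that segment as a diameter. Common points of such balls are studied, under different hypotheses, in (Pirahmad et al., 2021).

## 4. ESTIMATION OF A VECTOR PARAMETER

Applying Theorem 1 to each coordinate of $x$ does not give the same factor for the total error, because the worst law depends on the coordinate. In fact, the threshold disappears.

**Theorem 4.** 1) In a $\kappa$-conditioned model with arbitrary $m$, both assertions of Theorem 1 hold with

$$\gamma=\frac{\kappa^2}{2\kappa-1}=1+\frac{(\kappa-1)^2}{2\kappa-1}.$$

2) For every $\kappa\ge1$ there is a centered $\kappa$-conditioned model with $m=n=2$ and three covariances for which

$$\frac{\hat J}{J^*}\ge\frac{(\kappa+1)^2}{4\kappa}=1+\frac{(\kappa-1)^2}{4\kappa}.$$

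Thus the largest relative loss for vectors is of order $(\kappa-1)^2$ as $\kappa\downarrow1$ and of order $\kappa$ as $\kappa\to\infty$. Its exact value is not determined here.

## 5. PARTICULAR CASES

Consider the regression

$$x=A\theta\in\mathbb R,\qquad y=B\theta+\xi, \tag{7}$$

where $\theta$ is nonrandom and $\xi$ is centered, with covariance $R$ and otherwise unknown law.

*Example 5.1. (Unbounded parameters).* Let $\theta\in\mathbb R^p$, $A=AB^+B$, and $R\in\mathcal R$. Denote by $Q=I-BB^+$ the projector onto the residuals.

**Corollary 1.** Suppose that $\{QRQ:R\in\mathcal R\}$ is $\kappa$-conditioned. For every Borel $f$ there is $F$ with $FB=A$ such that, for all $R\in\mathcal R$,

$$FRF^\top\le\max\{1,\kappa/3\}\ \sup\mathsf E\{(f(B\theta+\xi)-A\theta)^2\}. \tag{8}$$

The supremum is over $\theta$ and the centered laws of $\xi$ with covariance $R$. The factor is sharp.

For $\kappa\le3$, this is a Gauss–Markov theorem with unknown covariance. Any rule, including one that learns weights from the residuals, is matched in the sense of (8) by a single linear unbiased estimate.

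*Example 5.2. (Bounded parameters).* Let $R>O$ be known, and let $\theta$ range over a compact set $\Theta=-\Theta$, which may be finite.

**Corollary 2.** If $\theta^\top B^\top R^{-1}B\theta\le1/3$ on $\Theta$, then $\hat J=J^*$.

No sharpness is claimed for the constant $1/3$.

## 6. NONLINEAR FILTERING

Consider the system

$$\theta_t=a_t\theta_{t-1}+b_t\xi_t,\qquad y_t=A_t\theta_t+B_t\xi_t,\qquad x_t=\varphi_t\theta_t\in\mathbb R,$$

for $t=1,\dots,N$. The vector $\mathrm{col}[\theta_0,\xi_1,\dots,\xi_N]$ is centered and has covariance $R\in\mathcal R$. For example, the noise covariance may switch among finitely many regimes.

**Corollary 3.** Suppose that $R_0\le R\le\kappa R_0$ on $\mathcal R$ for some $R_0\ge O$. For every non-anticipative Borel filter there is a non-anticipative linear filter with the following property. At each $t$ and each $R\in\mathcal R$, its mean-square error is at most $\max\{1,\kappa/3\}$ times the supremum of the given filter's error at time $t$ over centered laws with covariance $R$.

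The factor does not depend on the horizon. The statement concerns each time separately, and not the sum of the errors.

## APPENDIX

### A.1. Reduction of the model

Put $Q=I-\Psi_0\Psi_0^+$. The feasible choice $\rho_0=-\Psi_0^+\Psi\rho_1$ gives the reduced model

$$x=\Phi'\rho_1,\quad y=\Psi'\rho_1,\qquad \Phi'=\Phi-\Phi_0\Psi_0^+\Psi,\quad\Psi'=Q\Psi. \tag{9}$$

Passing to (9) can only decrease $\mathfrak D(f;\mu,R)$. Conversely, an estimator $F'y+b$ in (9) has the same error as $Fy+b$ in (1), where $F=\Phi_0\Psi_0^++F'Q$ satisfies $F\Psi_0=\Phi_0$. Definition 1 is preserved under any fixed map $W\mapsto LWL^\top$, so (9) is $\kappa$-conditioned. It therefore suffices to prove (3) for model (9).

Put $u=y$ in case a) and $u=\mathrm{col}[1,y]$ in case b). Write $k=(\mu,R)$ and $W_k=\mathsf E\{uu^\top\}$. All the matrices $W_k$ have the same image, which contains $u$ almost surely. Choose coordinates on this image so that $u\in\mathbb R^d$ and

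$$c_kI\le W_k\le\kappa c_kI,\qquad c_k>0.$$

The case $d=0$ is trivial. In case b), a fixed linear form $\ell$ satisfies $\ell(u)=1$. From now on, $f$ is regarded as a function of $u$.

Let $G_k=\mathsf E\{xu^\top\}W_k^{-1}$. The residual $x-G_ku$ is centered and uncorrelated with $u$. Denote its mean squared norm by $\sigma_k^2$. An estimator $Gu$ is linear in $y$ in case a) and affine in case b). Its error is

$$\sigma_k^2+\mathrm{tr}[(G-G_k)W_k(G-G_k)^\top]. \tag{10}$$

Now take any finitely supported law of $u$ with $\mathsf E\{uu^\top\}=W_k$, such that $\mathsf E\{u\}=0$ in case a) and $\ell(u)=1$ in case b). Define $x$ as $G_ku$ plus an independent, centered, finitely supported residual with the required covariance. Then $\zeta=\mathrm{col}[x,y]$ has mean $\Xi\mu$ and covariance $\Xi R\Xi^\top$, where $\Xi=\mathrm{col}[\Phi',\Psi']$.

This law is feasible. Indeed, put $L=R\Xi^\top(\Xi R\Xi^\top)^+$ and

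$$\rho_1=\mu+L(\zeta-\Xi\mu)+\eta,$$

where $\eta$ is independent of $\zeta$, centered, finitely supported, and has covariance $R-L\Xi R\ge O$. Then $\rho_1$ has moments $(\mu,R)$ and $\Xi\rho_1=\zeta$. Consequently, with $D_k=\mathfrak D(f;\mu,R)$, every such law of $u$ satisfies

$$\mathsf E\{\|f(u)-G_ku\|^2\}\le D_k-\sigma_k^2. \tag{11}$$

Indices with $D_k=\infty$ impose no condition in (3) and are discarded. At least one index is assumed to remain.

### A.2. Quadratic majorants of the error

The separation argument in the next lemma is the one familiar from moment problems (Isii, 1962) and from the domination theorem of Pietsch (1967).

**Lemma 1.** There are a map $g:\mathbb R^d\to\mathbb R^m$ and matrices $H_k\ge O$ such that, for all $k$ and $z$,

$$\|g(z)-G_kz\|^2\le z^\top H_kz,\qquad \sigma_k^2+\mathrm{tr}[H_kW_k]\le D_k. \tag{12}$$

*Proof.* In case a), put

$$g_t(z)=\frac{f(tz)-f(-tz)}{2t},\qquad \epsilon_k(z)=\limsup_{t\to\infty}\|g_t(z)-G_kz\|.$$

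In case b), put $g(z)=\ell(z)f(z/\ell(z))$ and $\epsilon_k(z)=\|g(z)-G_kz\|$ when $\ell(z)\ne0$, and put $\epsilon_k(z)=0$ otherwise. In both cases $\epsilon_k$ is positively homogeneous. The first step is to show that, for finite families,

$$\sum_jz_jz_j^\top\le W_k\quad\Longrightarrow\quad\sum_j\epsilon_k(z_j)^2\le D_k-\sigma_k^2. \tag{13}$$

In case a), add vectors to the family until $\sum_jz_jz_j^\top=W_k$. For large $t_j$, give each of the points $\pm t_jz_j$ probability $1/(2t_j^2)$, and put the remaining mass at zero. By (11) and convexity of the squared norm,

$$\sum_j\|g_{t_j}(z_j)-G_kz_j\|^2\le D_k-\sigma_k^2.$$

The $t_j$ can tend to infinity independently, which gives (13).

In case b), discard the vectors with $\ell(z_j)=0$. By homogeneity, it suffices to consider $Y=W_k-\sum_jz_jz_j^\top>O$. Add the vectors $Y^{1/2}o_i$, where the orthonormal basis $\{o_i\}$ is chosen so that all $\ell(Y^{1/2}o_i)\ne0$. Now $\sum_jz_jz_j^\top=W_k$, and hence $\sum_j\ell(z_j)^2=1$. Give the point $z_j/\ell(z_j)$ probability $\ell(z_j)^2$. Then (11) yields (13).

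For $W\ge O$, define

$$\psi(W)=\sup\Big\{\sum_j\epsilon_k(z_j)^2:\ \sum_jz_jz_j^\top\le W\Big\}.$$

This function is finite by (13), since $W_k>O$. It is positively homogeneous and superadditive, and therefore concave. At the interior point $W_k$ it has a symmetric supergradient $H_k$:

$$\psi(W)\le\psi(W_k)+\mathrm{tr}[H_k(W-W_k)].$$

The choices $W=O$ and $W=2W_k$ give $\mathrm{tr}[H_kW_k]=\psi(W_k)\le D_k-\sigma_k^2$. The choice $W=zz^\top$ then gives $\epsilon_k(z)^2\le z^\top H_kz$, so $H_k\ge O$.

It remains to complete the definition of $g$. In case a), let $g(z)$ be a limit point of $g_t(z)$ as $t\to\infty$. In case b), for $\ell(z)=0$, let $g(z)$ be a limit point of $g(z')$ as $z'\to z$ with $\ell(z')\ne0$. The bound just proved ensures that these limit points exist and satisfy (12) for every $k$. ∎

### A.3. Proof of Theorem 3

Pairwise intersection is equivalent, by separation, to

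$$(a_k-a_l)^\top z\le\|H_k^{1/2}z\|+\|H_l^{1/2}z\|\qquad\forall\,k,l,z. \tag{14}$$

For each $k$, the points satisfying (6) for all admissible $W$ form a compact set. So the family may be assumed finite.

*Step 1: choice of the point.* The matrix

$$C_k(v)=(a_k-v)(a_k-v)^\top-H_k$$

has at most one positive eigenvalue, counted with multiplicity. Denote it by $\lambda_k(v)$, and put $\lambda_k(v)=0$ if there is none. For $I\le W\le3I$,

$$\mathrm{tr}[C_k(v)W]\le\mathrm{tr}[C_k(v)]+2\lambda_k(v)=:\phi_k(v).$$

It is enough to find $v$ with $\phi_k(v)\le0$ for all $k$.

If $\phi_k(v)>0$, then $\lambda_k(v)>0$ and the corresponding eigenvector is not orthogonal to $a_k-v$. Let $e_k(v)$ be the unit eigenvector with $e_k(v)^\top(a_k-v)>0$. The eigenvalue is simple, so $e_k(v)$ is continuous wherever $\phi_k(v)>0$. Hence the field

$$X(v)=\sum_{k:\ \phi_k(v)>0}\phi_k(v)\,e_k(v)$$

is continuous on $\mathbb R^d$.

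As $\|v\|\to\infty$, all $\phi_k(v)$ become positive and $e_k(v)+v/\|v\|\to0$. Thus $v^\top X(v)<0$ on a large sphere, and Brouwer's theorem gives a zero of $X$. Translate this zero to the origin.

Suppose that some $\phi_k(0)$ are positive. Keep only these indices and omit the argument $0$. The probability weights $\pi_k$ proportional to $\phi_k$ satisfy

$$\sum_k\pi_ke_k=0. \tag{15}$$

Write $C_k=\lambda_k(e_ke_k^\top-T_k)$. Then

$$T_k\ge O,\qquad T_ke_k=0,\qquad \mathrm{tr}[T_k]=3-\phi_k/\lambda_k<3. \tag{16}$$

*Step 2: an inequality for each pair.* The cone

$$\Gamma_k=\{z:\ e_k^\top z>\|T_k^{1/2}z\|\}$$

is convex and contains $e_k$. On it $z^\top C_kz>0$, that is, $|a_k^\top z|>\|H_k^{1/2}z\|$. Since $a_k^\top e_k>0$, connectedness gives $a_k^\top z>\|H_k^{1/2}z\|$ throughout $\Gamma_k$. By (14), the cones $\Gamma_k$ and $-\Gamma_l$ are disjoint.

Put

$$c=e_k^\top e_l,\qquad \alpha=\|T_k^{1/2}e_l\|,\qquad \beta=\|T_l^{1/2}e_k\|.$$

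For $r>0$, the vector $re_k-e_l$ belongs to $\Gamma_k$ iff $r>c+\alpha$. It belongs to $-\Gamma_l$ iff $1/r>c+\beta$. No $r>0$ satisfies both conditions, so $c+\alpha$ and $c+\beta$ are positive and their product is at least one. Their sum is then at least two, which gives $\alpha+\beta\ge2(1-c)\ge0$. Therefore

$$e_l^\top T_ke_l+e_k^\top T_le_k\ge2(1-e_k^\top e_l)^2. \tag{17}$$

*Step 3: averaging.* Let $\Sigma=\sum_k\pi_ke_ke_k^\top$, so that $\mathrm{tr}[\Sigma]=1$. Multiply (17) by $\pi_k\pi_l$, sum, and use (15):

$$\sum_k\pi_k\,\mathrm{tr}[T_k\Sigma]\ge1+\mathrm{tr}[\Sigma^2]. \tag{18}$$

Let $s_1\ge s_2$ be the two largest eigenvalues of $\Sigma$, with $s_2=0$ if $d=1$. Put $\delta=s_1-s_2$, and let $h$ be a unit eigenvector for $s_1$. Then $\Sigma\le s_2I+\delta hh^\top$. By (16),

$$h^\top T_kh\le\mathrm{tr}[T_k]\,\big(1-(h^\top e_k)^2\big),$$

and hence

$$\mathrm{tr}[T_k\Sigma]\le\mathrm{tr}[T_k]\,\big(s_1-\delta(h^\top e_k)^2\big).$$

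The last factor is nonnegative, and its $\pi$-average equals $s_1(1-\delta)$. This average is positive by (18). Since $\max_k\mathrm{tr}[T_k]<3$, inequality (18) implies

$$1+s_1^2+s_2^2<3s_1(1-\delta).$$

However, with $w=1-s_1-s_2\in[0,1]$,

$$
\begin{aligned}
1+s_1^2+s_2^2-3s_1(1-\delta)&=\tfrac12(w+w^2)-\tfrac32w\delta+2\delta^2\\
&\ge\big(w-\tfrac34\delta\big)^2+\tfrac{23}{16}\delta^2\ \ge\ 0 .
\end{aligned}
$$

This contradiction shows that all $\phi_k(0)\le0$. ∎

### A.4. Proof of Theorem 1

For $m=1$, put $a_k=G_k^\top$. By (12) and the triangle inequality, (14) holds. Let $v$ be the point supplied by Theorem 3.

Define $W_k'$ by replacing each eigenvalue $\lambda$ of $W_k/c_k$ with $\min\{\lambda,3\}$. Then

$$I\le W_k'\le3I,\qquad c_kW_k'\le W_k\le\gamma c_kW_k'.$$

Therefore

$$(v-a_k)^\top W_k(v-a_k)\le\gamma c_k\,\mathrm{tr}[H_kW_k']\le\gamma\,\mathrm{tr}[H_kW_k].$$

By (10) and (12), the estimator $v^\top u$ has error at most $\gamma D_k$ for every $k$. This proves the first assertion.

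The average of the errors of $Fy+b$ at $(\mu,R)$ and $(-\mu,R)$ equals the error of $Fy$ plus $\|b\|^2$. Since $\mathcal M=-\mathcal M$, deleting $b$ does not increase the maximal error. The second assertion follows. ∎

### A.5. Proof of Theorem 2

Both conditions of Definition 2 hold with $S=I$. Denote the covariances in (4) by $W_k$. In scenario $k$, the error of $w^\top y$ is

$$w^\top W_kw-2\kappa\,w^\top v_k+\kappa.$$

Its average over $k$ is at least $\kappa$, and $w=0$ gives $\kappa$ in each scenario. Thus $\hat J=\kappa$.

Put $s_k=v_k^\top y$, so that $s_1+s_2+s_3=0$. If the median is $s_2$ or $s_3$, then $|f^*(y)-s_1|=|s_2-s_3|$. If the median is $s_1$, then

$$|f^*(y)-s_1|=|(s_1-s_2)+(s_1-s_3)|\le|s_2-s_3|,$$

because the product of the two summands is nonpositive.

The vector $v_2-v_3$ is orthogonal to $v_1$ and has squared length $3$. So, under every law in scenario 1, the error of $f^*$ is at most $\mathsf E\{(s_2-s_3)^2\}=3$. The other scenarios are symmetric. Hence $J^*\le\min\{\kappa,3\}$, and Theorem 1 gives the reverse inequality. ∎

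### A.6. Proof of Theorem 4

1) By (10) and (12), it suffices to find $G$ such that

$$\mathrm{tr}[(G-G_k)W_k(G-G_k)^\top]\le\gamma\,\mathrm{tr}[H_kW_k]\qquad\forall\,k. \tag{19}$$

These inequalities are homogeneous in $W_k$, so assume $I\le W_k\le\kappa I$. Compactness again reduces the problem to finitely many indices. The left-hand sides are convex and coercive in $G$. By the minimax theorem, it is enough to satisfy the $\pi$-average of (19) for each probability vector $\pi$, with $G$ depending on $\pi$.

Take $G=\sum_k\pi_kG_k$ and put

$$V_k=(G_k-G)^\top(G_k-G),\qquad V=\sum_k\pi_kV_k,\qquad U=\sum_k\pi_kH_k-V.$$

Averaging (12) gives $\|g(z)-Gz\|^2\le z^\top Uz$. In particular, $U\ge O$, which settles the case $\kappa=1$.

For $\kappa>1$, the inequality

$$\|(G_k-G)z\|^2\le\kappa\|g(z)-G_kz\|^2+\tfrac{\kappa}{\kappa-1}\|g(z)-Gz\|^2$$

shows that $Y_k=\kappa H_k+\frac{\kappa}{\kappa-1}U-V_k\ge O$. Hence $\mathrm{tr}[Y_kW_k]\ge\mathrm{tr}[Y_k]$. Average this inequality and use $\mathrm{tr}[UW_k]\le\kappa\,\mathrm{tr}[U]$. The terms containing $U$ cancel, leaving

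$$
\begin{aligned}
\kappa\sum_k\pi_k\mathrm{tr}[H_kW_k]&\ge\sum_k\pi_k\mathrm{tr}[V_kW_k]+(\kappa-1)\,\mathrm{tr}[V]\\
&\ge\frac{2\kappa-1}{\kappa}\sum_k\pi_k\mathrm{tr}[V_kW_k].
\end{aligned}
$$

This is the required average of (19). The constant term of the estimator is removed as in A.4.

2) Identify $\mathbb R^2$ with $\mathbb C$ and take $v_k=e^{2\pi ik/3}$. Keep the covariances of $y$ from (4), but let $x=\bar v_ky$. In scenario $k$,

$$\mathsf E\{|y|^2\}=\kappa+1,\qquad \mathsf E\{y^2\}=(\kappa-1)v_k^2.$$

A real-linear estimate has the form $\alpha y+\beta\bar y$, and

$$\mathsf E\{(\alpha y+\beta\bar y)\bar x\}=\alpha(\kappa+1)v_k+\beta(\kappa-1)\bar v_k.$$

This expression averages to zero over $k$. Therefore the zero estimate is linear minimax, and $\hat J=\kappa+1$.

Now let $f(y)=ry^3/|y|^2$ with $r$ real, and $f(0)=0$. Since $v_k^3=1$, its error under every feasible law equals

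$$(1+r^2)(\kappa+1)-2r(\kappa-1).$$

For $r=(\kappa-1)/(\kappa+1)$, this is $4\kappa/(\kappa+1)$. ∎

### A.7. Proofs of the corollaries

*Corollary 1.* Since $\theta$ is nonrandom, the choice of $\rho_0$ in A.1 is replaced by Hunt–Stein averaging. Assume that the supremum in (8) is finite for some $R$, as otherwise there is nothing to prove.

Every $z\in\mathrm{im}[R]$ is an atom of a centered, finitely supported law with covariance $R$. So the function $\theta\mapsto f(B\theta+z)-A\theta$ is bounded. After a shift of $\theta$, the same holds with $z$ replaced by $u=Qz$. Such vectors $u$ fill the common image of the matrices $QRQ$.

Fix a translation-invariant mean on the bounded functions on the abelian group $\mathbb R^p$. Let $\bar f(u)$ be the mean of $f(B\theta+u)-A\theta$ over $\theta$. By invariance, the mean of $f(B\theta+\xi)-A\theta$ is $\bar f(Q\xi)+AB^+\xi$. For every feasible finitely supported law of $\xi$, Jensen's inequality gives

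$$\mathsf E\{(\bar f(Q\xi)+AB^+\xi)^2\}\le\sup_\theta\mathsf E\{(f(B\theta+\xi)-A\theta)^2\}.$$

The left-hand side is the error of $\bar f$ in the reduced model (9). The proof of Theorem 1 uses only finitely supported laws and does not use measurability. It therefore applies to $\bar f$ and yields (8).

For sharpness, take $A=1$, $B=\mathrm{col}[1,0,0]$, and $\xi=\mathrm{col}[-x',y']$, where $(x',y')$ follows (4). The first observation plus $f^*(y')$ has error at most $3$. Every linear unbiased estimate has error at least $\kappa$ in some scenario. ∎

*Corollary 2.* Take $\rho_1=\mathrm{col}[\theta,\xi]$, $\mathcal M=\Theta\times\{0\}$, and $\mathcal R=\{\mathrm{diag}[O,R]\}$. After whitening, $R=I$ and $s=\|B\theta\|^2\le1/3$.

Let $S=\mathrm{diag}[1,\frac43I]$, and let $W$ be the matrix (2). Two eigenvalues of $S^{-1/2}WS^{-1/2}$ have product $3/4$ and sum $1+\frac34(1+s)\le2$. All the others equal $3/4$. Thus $\frac12S\le W\le\frac32S$, and Theorem 1 applies with $\kappa=3$. ∎

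*Corollary 3.* For each $t$, apply case a) of Theorem 1 to $x_t$ and the observations $\mathrm{col}[y_1,\dots,y_t]$. ∎
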